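# A Note on the Symmetries of Inductive Generalization

Claude

*Autonomous unpublished manuscript*

Plotkin (1970) showed that clauses, ordered by subsumption, form a lattice whose meet is least generalization. He wanted a rule of induction that depends only on the form of its premises, and he ended his note with some first facts about the lattice. We ask the converse question: how much of the form can be recovered from the rule?

Consider the induction

$$\frac{Parent(a,b)\supset Older(a,b)\qquad Parent(c,d)\supset Older(c,d)}{Parent(x,y)\supset Older(x,y)}.$$

The conclusion remains the least generalization of the premises if we interchange the two predicate letters, reverse the arguments of one of them, or permute the constants. We call such changes *renamings*. Is there any other invertible translation of clauses that preserves every induction of this kind?

Our main result, theorem 2, is that there is none, provided that the language has a constant and a predicate letter of positive arity. **Every isomorphism between the subsumption lattices of two such languages is a renaming.** The order alone therefore determines the language, and it determines each reduced clause up to renaming. This covers the language of Robinson (1965), which Plotkin used, as well as function-free languages with a single constant.

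If the language is also finite, theorem 3 says exactly what can be expressed in terms of generality. A relation on the lattice is first-order definable, without parameters, iff it is arithmetical and invariant under renamings. Plotkin preferred subsumption to implication because it was easier to handle, and implication was later proved undecidable (Schmidt-Schauss 1988). Nevertheless, in these finite languages implication is first-order definable from subsumption, given one tautology for each predicate letter. Theorem 4 finds the symmetries of the implication order itself, when there are infinitely many constants and at least two predicate letters of positive arity.

Questions of this kind were studied for terms and equational theories by Ježek (1981, 1982). For substructure and subgraph orderings they were studied by Ježek and McKenzie (2010), Wires (2016), Kunos (2018) and Thinniyam (2018), and from that line of work we take the idea of giving each vertex a recognizable marker. The closest result for homomorphisms that we know is by Kudinov, Selivanov and Zhukov (2009), on labelled forests.

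Those orderings of finite structures are well-founded, whereas the lattice of clauses in general is not. With a binary predicate letter it contains the homomorphism order of graphs, in which every interval other than a gap contains all countable partial orders (Fiala *et al.* 2017). So we cannot work upwards from the small elements. Instead we use the fact that a join glues two clauses together at their common constants.

## PRELIMINARIES

A clause is a finite set of literals. A *map* from $C$ to $D$ is a substitution $\sigma$ with $C\sigma\subseteq D$, and $C\sigma$ is then an *image* of $C$ in $D$. We write $C\leqslant D$ if there is such a map. The substitution $\{u|x\}$ puts $u$ for $x$.

Subsumption sees no connection between a predicate letter and its negation. We therefore treat them as two *relation symbols*, and allow any set of relation symbols. *Function symbols* always have positive arity. Unless we say otherwise, we assume that **there is at least one constant, and there are at least two relation symbols of positive arity.** One predicate letter with its two signs is enough. We fix a constant $c$.

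A *renaming* consists of arity-preserving bijections of the relation symbols, of the function symbols and of the constants, together with a permutation of the arguments of each symbol.

We use the following facts from Plotkin (1970).

- The classes of mutually subsuming clauses form a lattice $\mathcal L$.
- The meet $C\sqcap D$ is the least generalization. The join $C\sqcup D$ is the union, taken after standardizing the variables apart.
- A clause is *reduced* if it is equivalent to no proper subset of itself. Every clause is equivalent to a reduced subset, which is unique up to alphabetic variance.
- A map from a reduced clause to itself permutes its variables.

We write $C$ for its class. In conditions on elements of $\mathcal L$, equality means equivalence. *Definable* means first-order definable in $(\mathcal L,\leqslant)$.

A *block* is a non-empty clause which cannot be split into two non-empty parts with no common variable. Every clause is the join of its maximal blocks, which we call its blocks. A ground literal is a block by itself.

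Suppose that $C$ is reduced and $C=A\sqcup B$. Then a variant of $C$ is a subset of $A\cup B$, so $C$ splits into complementary unions of its blocks:

$$C=A_0\cup B_0,\qquad A_0\leqslant A,\quad B_0\leqslant B.\tag{1}$$

It follows that the join-irreducible elements, among which we do not count $\emptyset$, are the reduced blocks.

Let $C^\circ$ be the result of replacing each constant $d$ in $C$ by a new variable $x_d$. Making the same replacement in a map shows that $C^\circ$ is the greatest constant-free clause below $C$.

## LITERALS

A *step* is a pair $(f,j)$, where $j$ is an argument position of the function symbol $f$. A *place* is a sequence $p=(P,i)s_1\ldots s_k$, where $i$ is an argument position of the relation symbol $P$, the $s_j$ are steps, and $k\geqslant0$. Two places are *siblings* if they differ at most in their last index.

Let $p(u)$ be the literal which has $u$ at the place $p$, and has distinct new variables at all the arguments that branch off $p$. For example, if $p=(P,1)(g,2)$ and both symbols are binary, then $p(u)=P(g(y,u),z)$. The *basic* literals are the $p(d)$ with $d$ a constant, together with the literals of arity zero.

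For $p\neq q$, put

$$[p,q]=\{p(x),q(x)\}=(p(c)\sqcup q(c))^\circ .$$

As $x$ occurs just once in each literal, this is a reduced block, and it determines the set $\{p,q\}$.

*Theorem* 1

Every isomorphism between the lattices of two languages agrees with a renaming on the basic literals.

*Proof.* Lemma 1.1 locates the basic literals in the order, and lemma 1.2 recovers the structure of their places. The defining formulas have no parameters and do not depend on the language.

*Lemma* 1.1

The ground literals, the constant-free clauses and the basic literals form definable sets. The relation that holds between $p(d)$ and $q(e)$ when $d=e$ is definable.

*Proof.* Call $J\neq\emptyset$ *prime* if $J\leqslant A\sqcup B$ implies $J\leqslant A$ or $J\leqslant B$. Ground literals are prime and pairwise incomparable. Every prime lies below a ground instance of itself, and hence below a ground literal. So the ground literals are the maximal primes.

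Say that $A$ and $B$ *interact* if some join-irreducible element below $A\sqcup B$ lies below neither. If $A$ and $B$ have no common constant, then after standardizing apart they have no common term. A block which maps into their union then maps into one of them, so they do not interact. On the other hand, $p(d)$ and $q(d)$ interact whenever $p\neq q$, as $[p,q]$ shows.

Thus $C$ contains a constant iff some clause below $C$ interacts with some clause. The minimal clauses containing a constant are the $p(d)$. Two of these have the same constant iff they are equal or interact. Finally, the literals of arity zero are the constant-free ground literals. ∎

In particular, the operation $C\mapsto C^\circ$ is definable. So is the property '$d$ occurs in $C$', with any $p(d)$ as parameter.

*Lemma* 1.2

Represent a place $p$ by $p(d)$, for any constant $d$. The following relations are definable.

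1. The places $p,q$ have the same relation symbol.
2. They are siblings.
3. They are equal.
4. The place $p$ is a proper prefix of $q$.
5. The places $p,q$ have different relation symbols, and $p'=pw$ and $q'=qw$ for some non-empty string $w$ of steps.

*Proof.* Note that $p(x)=p(d)^\circ$. Relation 1 holds iff $p(x)\sqcap q(x)\neq\emptyset$, and relation 2 holds iff $p(x)=q(x)$.

Siblings $p,q$ are equal iff every $[p,r]$ is some $[q,r']$. To see this, take an $r$ with a different relation symbol. This gives 3, and we may now represent all places with one constant $c$.

We have $p(x)<q(x)$ iff $q$ properly extends a sibling of $p$. That sibling is $p$ itself iff no ground literal lies above both $p(c)$ and $q(x)$. This gives 4.

For 5, let $p'=pw$, and consider the following condition:

> Whenever $L,L'$ are ground literals with $p'(c)\leqslant L$ and $[p,q]\leqslant L\sqcup L'$, we have $q'(c)\leqslant L'$.

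Since the relation symbols differ, its hypotheses say that the term at $p$ in $L$ equals the term at $q$ in $L'$, and that this term has $c$ at $w$. So the condition holds if $q'=qw$.

If $q'\neq qw$, choose a ground term all of whose constants lie deeper than the length of $q'$. Substitute it for every variable in $pw(c)$ and in $qw(c)$. The resulting literals violate the condition. ∎

Now let $\varphi$ be an isomorphism. By the lemmas it matches up the literals of arity zero, and

$$\varphi(p(d))=(\alpha p)(\gamma d),$$

where $\gamma$ is a bijection of constants and $\alpha$ is a bijection of places preserving relations 1–5.

The places with no steps are those with no proper prefix, and their sibling classes correspond to the relation symbols of positive arity. So on these places $\alpha$ is given by a renaming of relation symbols.

Further, $\alpha(ps)=\alpha(p)\beta_p(s)$ for some bijection $\beta_p$ of steps. As siblings are preserved, $\beta_p$ is given by a renaming of function symbols. By 5, $\beta_p=\beta_q$ whenever $p$ and $q$ have different relation symbols. Hence all the $\beta_p$ are equal, and theorem 1 follows. ∎

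## CLAUSES

We come to the main result.

*Theorem* 2

Let two languages each have at least one constant and at least two relation symbols of positive arity. Then every isomorphism between their subsumption lattices is induced by a renaming.

*Proof.* By theorem 1, we need only show that an automorphism which fixes the basic literals fixes everything. A ground literal is determined, among ground literals, by the basic literals below it. So all ground clauses are fixed.

Call a reduced block *anchored* if it contains a constant. This is a definable property, and it is enough to treat anchored clauses. Indeed, every element is a join of reduced blocks. If $G$ is a constant-free reduced block with a variable $x$, then $G\{c|x\}$ is reduced, each of its blocks is anchored, and

$$G=(G\{c|x\})^\circ.\tag{2}$$

If there are no function symbols and all relation symbols have arity at most one, then every anchored clause is ground and we have finished. Lemma 2.1 treats languages with a function symbol, and lemmas 2.2–2.6 treat the rest. In both cases we attach markers to an anchored clause $G$, and recover $G$ by placing the markers out of reach.

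Suppose first that there is a function symbol $f$. Choose a relation symbol $P$ of positive arity, and write

$$tu=f(u,\ldots,u),\qquad P_m(u)=P(t^mu,\ldots,t^mu).$$

Variables and constants have depth zero, and the depth of a clause is the greatest depth of a term in it. Let $G$ be anchored and of depth $k$, and let $u_1,\ldots,u_n$ be its variables and constants. Put $h=2k+n+1$ and

$$D_i(y)=\{P_0(y),P_{k+i}(y)\},\qquad M_i(u)=D_i(t^hu),\qquad E=G\cup\bigcup_i M_i(u_i).$$

Let $x_i$ be the variable of $E^\circ$ corresponding to $u_i$. Then

$$D_i(s)\subseteq E^\circ\quad\text{only if}\quad s=t^hx_i.\tag{3}$$

For the second literal of $D_i(s)$ is deeper than $k$, so it belongs to some $M_j(x_j)$. The first then has depth at least $h-k-n>k$, so it also belongs to $M_j(x_j)$. Comparing depths gives $j=i$.

*Lemma* 2.1

1. $E^\circ$ is the least constant-free $W$ with the following properties.
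   - (a) Every ground clause above $W$ is above $E^\circ$.
   - (b) For each $i$ there is an $R$ such that $W=(R\sqcup M_i(c))^\circ$, and $R$ lies above neither $D_i(y)$ nor any ground literal of depth greater than $k$.
2. $E$ is the greatest $Z$, with no constants other than those of $G$, such that $Z^\circ\leqslant E^\circ$ and $M_i(u_i)\leqslant Z$ whenever $u_i$ is a constant.
3. $G$ is the greatest anchored $X\leqslant E$ of depth at most $k$.

*Proof.* 1. The clause $E^\circ$ satisfies (a). By (3) it satisfies (b), with $R=(E^\circ\setminus M_i(x_i))\{c|x_i\}$.

Let $W$ be reduced and satisfy both conditions. Take $R$ as in (b), and suppose that $D_i(s)\subseteq R\cup M_i(c)$. At least one of the two literals is in $M_i(c)$, so $s=t^mc$ with $m\geqslant h-k-n>k$. Neither literal can then be in $R$, and so $s=t^hc$. Now $W$ is a variant of a subset of $(R\cup M_i(c))^\circ$. Hence every $s$ with $D_i(s)\subseteq W$ has the form $t^hz$, where $z$ is a variable.

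Let $y_1,y_2,\ldots$ be the variables of $W$, and let $N$ exceed the sum of the depths of $W$ and $E^\circ$. Let $\sigma$ send $y_j$ to $t^{jN}c$. If $u$ is a constant-free term in these variables, of depth less than $N$, then $u\sigma$ has depth $jN$ only when $u=y_j$. By induction, $\sigma$ is one-to-one on such terms, and on literals formed from them.

By (a) there is a map $\theta$ from $E^\circ$ to $W\sigma$. Write $P_h(x_i)\theta=L\sigma$ with $L\in W$, and let $s$ be the first argument of $L$. Then

$$D_i(s)\sigma=M_i(x_i)\theta\subseteq W\sigma,$$

so $D_i(s)\subseteq W$. Thus $s=t^hz_i$ for a variable $z_i$, and $x_i\theta=z_i\sigma$. Since $\sigma$ is one-to-one, the substitution sending each $x_i$ to $z_i$ maps $E^\circ$ to $W$.

2\. The clause $E$ qualifies. If $Z$ qualifies, then by (3) a map from $Z^\circ$ to $E^\circ$ fixes $x_d$ for each constant $d$ of $G$. Restoring the constants gives $Z\leqslant E$.

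3\. The clause $G$ qualifies. Consider a map from a qualifying $X$ to $E$. A literal sent into a marker has no constant, and its variables go to terms of depth at least $h-k>k$. The variables of a literal sent into $G$ go to terms of depth at most $k$. As $X$ is a block containing a constant, all of it is sent into $G$. ∎

Our automorphism fixes the ground clauses, the clauses $D_i(y)=D_i(c)^\circ$ and the literals $p(x)$. It also preserves depth, since $X$ has depth at most $k$ iff it lies above no $p(x)$ with $k+1$ steps. By lemma 2.1 it therefore fixes $E^\circ$, then $E$, and then $G$.

For the rest of the proof **there are no function symbols, and $S$ is a relation symbol of arity at least two.** We show that every clause is definable from basic literals.

There may now be only finitely many ground clauses, so we have no supply of markers already known to be fixed. We shall instead quantify over arbitrary markers. Our conditions will force a copy of $G$ to be present whichever markers satisfy them, and specially constructed markers will satisfy them.

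A clause is *rooted at* $d$ if $d$ is its one and only constant. For such a clause $M$, let $M[u]$ be a copy with new variables and with $u$ in place of the root.

Let $W$ be constant-free and reduced. Its *pointings at* $d$ are the clauses $W\{d|w\}$, for $w$ a variable of $W$. We say that $M$ *fits* $W$ at $w$ if $M\leqslant W\{d|w\}$. This means that some map from $M^\circ$ to $W$ sends the root to $w$.

Every $K$ rooted at $d$ with $K^\circ\leqslant W$ lies below a pointing. Comparable pointings are equivalent, since a map from $W$ to itself is invertible. So the pointings are exactly the maximal such $K$, and they are definable from $W$. Call $M$ *tight* if it is a pointing of the reduced form of $M^\circ$. We then choose $M$ within its class so that $M^\circ$ is reduced.

Let $M$ be rooted at $d$, and let $W$ be a constant-free reduced block. We say that $M$ is *pinned* in $W$ if:

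- up to equivalence, exactly one pointing $K$ of $W$ at $d$ lies above $M$; and
- $K=A\sqcup B$, where neither $A$ nor $B$ can be lowered without changing the join, and $A^\circ$ and $B^\circ$ are incomparable.

*Lemma* 2.2

If $M$ is pinned in $W$, then it fits $W$ at exactly one variable.

*Proof.* Let $K=W\{d|w\}$. This is reduced, and all its blocks contain $d$. By (1) and minimality, we may take $A$ and $B$ to be complementary unions of blocks of $K$. Neither is empty, since $A^\circ$ and $B^\circ$ are incomparable. So $W=A'\cup B'$, where $A'$ and $B'$ are variants of $A^\circ$ and $B^\circ$, each is a block, and they share only the variable $w$.

Suppose that $M$ also fits at $w'\neq w$. Then $W\{d|w'\}$ is equivalent to $K$, so some permutation $\theta$ with $W\theta=W$ sends $w$ to $w'$. By symmetry, assume that $w'$ is not in $B'$.

The clauses $A'\theta$ and $B'\theta$ share only $w'$, so the block $B'$ lies within one of them. It cannot lie within $A'\theta$, by incomparability. It cannot lie within $B'\theta$, which has the same number of literals and contains $w'$. ∎

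Next we need a way to force several markers onto a single literal. Let $M$ be rooted at $d$. Say that $Y'$ comes from the constant-free clause $Y$ by *attaching* $M$ if $Y'=(K\sqcup M)^\circ$ for some $K$ rooted at $d$ with $K^\circ\leqslant Y$. Every clause $Y\cup M[y]$, with $y$ a variable of $Y$, arises in this way. Conversely, every such $Y'$ lies below one of these clauses.

Let $Q$ have arity $r\geqslant2$, and let $M_1,\ldots,M_r$ be tight. Call a constant-free $U$ a *candidate* for $(Q;M_1,\ldots,M_r)$ if the following hold.

- (i) Every pointing of $U$ at $c$ lies above a pointing of some $M_i^\circ$ at $c$.
- (ii) For each $i$, $U=(R_i\sqcup M_i)^\circ$ for some $R_i$ with the same root as $M_i$. This root occurs in $R_i$ only at the place $(Q,i)$, and $R_i^\circ$ comes from $Q(v_1,\ldots,v_r)$ by attaching in turn the $M_j$ with $j\neq i$.

Here $v_1,\ldots,v_r$ are distinct variables. The conditions are first-order, with basic literals as parameters.

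Whatever the $M_i$ may be, the clause

$$Q\langle M_1,\ldots,M_r\rangle=\{Q(v_1,\ldots,v_r)\}\cup\bigcup_iM_i[v_i]$$

is a candidate. For (ii), delete $M_i[v_i]$ and make $v_i$ the root. For (i), each pointing is equivalent to the result of putting $c$ for one variable of this clause, and every variable lies in some $M_i[v_i]$.

We now construct markers for which all candidates lie below this one. We use structures of large girth and chromatic number, a standard device in the theory of graph homomorphisms (see Hell and Nešetřil 2004).

A *loop* is a literal $S(u,\ldots,u)$. A clause is *$k$-colourable* if its terms can be given $k$ colours so that no $S$-literal has all its arguments of one colour. This property passes downwards in $\mathcal L$. It also passes to the union of two clauses with at most one common term.

Erdős and Hajnal (1966) proved that, for every $s\geqslant2$, there are finite $s$-uniform hypergraphs whose chromatic number and girth are both arbitrarily large. A set of edges smaller than the girth has no cycle, and so is 2-colourable. We take $s$ to be the arity of $S$, and turn each edge into an $S$-literal.

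Let $G$ be anchored, loop-free and not ground. An *occurrence* is a pair $o=(L,i)$, where $L\in G$ has arity at least two and $i$ is one of its argument positions. Let $u_o$ be the term in that position. Since $G$ is a block with both a variable and a constant, every term of $G$ is some $u_o$. Put $d_o=u_o$ if this is a constant, and $d_o=c$ otherwise.

Choose successively constant-free, loop-free clauses $H_1,H_2,\ldots$ of $S$-literals, two for each occurrence, and numbers $k_j\geqslant2$, such that:

- $k_j$ is at least the number of terms in $G$, and in each earlier $H_i$;
- $H_j$ is not $k_j$-colourable, but all its proper subsets are;
- every subset of $H_j$ with no more literals than some earlier $H_i$ is 2-colourable.

A minimal non-$k_j$-colourable part of a suitable Erdős–Hajnal hypergraph will do. By minimality, $H_j$ is a reduced block.

Fix $\ell\geqslant1$. For $o=(L,i)$, let $Q$ be the relation symbol of $L$, and choose a position $i'\neq i$. Form a *chain* of $Q$-literals $F_1,\ldots,F_{2\ell}$, in which $F_g$ contains the variables $z_{g-1}$ and $z_g$. The variable $z_g$ stands in position $i$ when $g-\ell$ is even, and in position $i'$ otherwise. All other arguments are new variables.

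Identify $z_0$ with a variable of the first of the two $H_j$ belonging to $o$, and $z_{2\ell}$ with a variable of the second. Finally replace $z_\ell$ by $d_o$. The result is the *standard marker* $M_o$.

Call a clause *tree-like* if it is built by adding one piece at a time, each piece sharing at most one term with what is already there. A piece is $G^\circ$, or a literal other than a loop, or a copy of some $H_j$. No $H_j$ may be used twice.

*Lemma* 2.3

In a tree-like clause, the only possible image of $H_j$ is its own copy. If the pieces include those of $M_o[y]$, then every map from $M_o^\circ$ has image $M_o[y]$ and sends the root to $y$.

*Proof.* An image of $H_j$ has at most $|H_j|$ literals and is not $k_j$-colourable. Its intersection with any piece other than the copy of $H_j$ is $k_j$-colourable. So its intersection with that copy is not. It therefore contains the whole copy, and by counting it contains nothing else.

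A map from $M_o^\circ$ thus sends the two ends onto their copies. It sends the chain to a sequence of $2\ell$ literals leading from one copy to the other, in which consecutive literals share a variable. In a tree-like clause, such a sequence must pass through $F_1,\ldots,F_{2\ell}$ in order. So each $F_g$ goes to its own copy. ∎

In particular, $M_o^\circ$ is reduced and $M_o$ is tight.

*Lemma* 2.4

Let $L\in G$ have a relation symbol $Q$ of arity $r\geqslant2$, and let $M_i$ be the standard marker $M_{(L,i)}$. Then every candidate $U$ for $(Q;M_1,\ldots,M_r)$ lies below $Q\langle M_1,\ldots,M_r\rangle$.

*Proof.* Take $U$ reduced, and fix $i$. By (ii), we may regard $U$ as a subset of $U_i=R_i^\circ\cup M_i[x]$, where $x$ stands for the root.

Also by (ii), $R_i^\circ$ maps to a tree-like clause $T$ made from $Q(v_1,\ldots,v_r)$ and one copy of each $M_j$ with $j\neq i$. Let $y$ be the image of $x$. The map extends to a map from $U_i$ to the tree-like clause $T\cup M_i[y]$, taking $M_i[x]$ bijectively to $M_i[y]$.

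Compose with this map and apply lemma 2.3. We find that the only image of $M_i^\circ$ in $U_i$ is $M_i[x]$, and that no image of $M_j^\circ$, for $j\neq i$, contains a literal of $M_i[x]$. Since $M_i^\circ\leqslant U$, we obtain the following for every $i$.

- The clause $U$ contains exactly one image $N_i$ of $M_i^\circ$. It has the form $M_i[w_i]$, and has no literal in common with any other $N_j$.
- A literal of $U$ outside $N_i$ can contain no variable of $N_i$ except $w_i$, and can contain that only at the place $(Q,i)$.

A variable common to $N_i$ and $N_j$, with $i\neq j$, would have to be both $w_i$ and $w_j$. This is impossible, because $w_j$ occurs in $N_j$ at $(Q,j)$. So the $N_i$ have no common variables.

By (i), every variable of $U$ lies in some $N_i$. There is no literal of arity zero in $U$, since $U\leqslant T\cup M_i[y]$. Hence the only literal that $U$ can have outside all the $N_i$ is $Q(w_1,\ldots,w_r)$. ∎

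Call $Y$ *adequate* for $G$ if there are a constant-free reduced block $W$ and, for each occurrence $o$, a tight clause $M_o$ rooted at $d_o$, which satisfy the following conditions. The $M_o$ need not be standard.

1. Each $M_o$ is pinned in $W$.
2. If $L\in G$ has a relation symbol $Q$ of arity $r\geqslant2$, then every candidate for $(Q;M_{(L,1)},\ldots,M_{(L,r)})$ lies below $W$.
3. If $u_o=u_{o'}$, then $(M_o\sqcup M_{o'})^\circ\leqslant W$. If $P(u_o)$ is a unary literal of $G$, then $(M_o\sqcup P(d_o))^\circ\leqslant W$.
4. The clause $Y$ lies above every $Z$, with no constants other than those of $G$, such that $Z^\circ\leqslant W$ and $M_o\leqslant Z$ whenever $u_o$ is a constant.

For a given $G$ this is a first-order property of $Y$, with basic literals as parameters.

*Lemma* 2.5

The clause $G$ is the greatest anchored clause lying below every adequate $Y$.

*Proof.* Let $Y$ be adequate. By condition 1 and lemma 2.2, each $M_o$ fits $W$ at just one variable. By condition 3, this variable depends only on $u_o$; call it $w(u_o)$.

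Condition 2 applies in particular to the clauses $Q\langle M_{(L,1)},\ldots,M_{(L,r)}\rangle$. Together with condition 3, this shows that replacing each term $u$ by $w(u)$ takes $G$ into $W$.

Let $Z$ consist of all literals, in the variables of $W$ and the constants of $G$, which become literals of $W$ when each constant $d$ is replaced by $w(d)$. Then $Z$ is one of the clauses in condition 4, and $G\leqslant Z$. So $G\leqslant Y$.

Now take the standard markers, and put

$$E=G\cup\bigcup_oM_o[u_o].$$

We claim that $E$ is adequate, with $W=E^\circ$. This $W$ is a tree-like block. By lemma 2.3, a map from $W$ to itself sends each marker onto itself and fixes the variables of $G^\circ$. So $W$ is reduced.

By the same lemma, $M_o$ fits $W$ only at its own root. Split the corresponding pointing $K$ into the half $A$ of the marker which contains $z_0$, and the remainder $B$. As $K$ is reduced, no block of either part maps into the other part. By (1), neither part can be lowered. Each of $A^\circ$ and $B^\circ$ contains an $H_j$ with no image in the other, so they are incomparable. This proves condition 1.

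Condition 2 follows from lemma 2.4, and condition 3 is immediate. For condition 4, let $d=u_o$ be a constant of $G$. Since $M_o\leqslant Z$, lemma 2.3 shows that any map from $Z^\circ$ to $E^\circ$ fixes $x_d$. Hence $Z\leqslant E$, and the claim is proved.

Finally, let $X$ be anchored and lie below every adequate clause. Take $\ell>|X|$. An image of $X$ in $E$ contains a constant, which is a term of $G$, and its literals are connected through common terms. It is therefore too small to reach any $H_j$. So $X$ maps to the union of $G$ and the chains. This union maps to $G$, by sending every literal in the chain for $(L,i)$ to $L$. Thus $X\leqslant G$. ∎

By lemma 2.5 and (2), every loop-free clause is definable from basic literals. Loops are dealt with by the familiar pigeonhole argument for products with complete graphs.

*Lemma* 2.6

Let $G$ be anchored and not ground, with fewer than $N$ terms. Let $A$ consist of all ground literals formed from its relation symbols and constants. Let $B$ consist of all literals, other than loops, formed from these symbols and the variables $y_1,\ldots,y_N$. Then $G$ is the greatest $X\leqslant A$ which lies above no ground literal and satisfies $X\sqcap B\leqslant G\sqcap B$.

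*Proof.* The clause $G$ qualifies. Given a qualifying $X$, form $X'$ as follows. In each literal of $X$, replace each occurrence of a variable $x$ by one of $x^1,\ldots,x^N$. Do this in all possible ways, except that if the first two arguments are variables they must receive different superscripts.

Erasing the superscripts maps $X'$ to $X$. Sending each $x^j$ to $y_j$ maps $X'$ to $B$. So there is a map $\theta$ from $X'$ to $G$.

For each $x$, two of the terms $x^j\theta$ are equal. Let $x\sigma$ be their common value. In any literal of $X$, we can choose permitted superscripts from these pairs. Hence $X\sigma\subseteq G$. ∎

The clause $A$ is ground, and $B$ and $G\sqcap B$ are loop-free. So $G$ is definable from basic literals. This proves theorem 2. ∎

## AN EXAMPLE

One might hope to avoid markers by identifying a clause through the ground clauses that it subsumes. Suppose, however, that terms are built from one constant $a$ and one unary function symbol $f$, and let

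$$C=P(f(z))\vee Q(f(z)),\qquad D=P(x)\vee Q(x)\vee P(f(x))\vee Q(f(a)).$$

Then $C\not\leqslant D$. But every ground instance of $D$ contains an instance of $C$. If $x$ is $a$, use the last two literals; otherwise use the first two. So the distinct elements $D$ and $C\sqcup D$ have the same ground upper bounds.

The failure is more extreme with a single binary relation symbol $S$, a single constant $c$ and no function symbols. Here $\mathcal L$ is the homomorphism order of finite directed graphs with a distinguished vertex. It is also the containment order, reversed, of conjunctive queries with one free variable over $S$. Its only non-empty ground clause is the top element $S(c,c)$.

Our argument still applies, although there is only one relation symbol. Lemma 1.1 needs only that there be two places, and lemmas 2.2–2.6 make no use of a second symbol. So every element is definable from the two basic literals $S(c,y)$ and $S(y,c)$, which an automorphism must fix or interchange. This order therefore has exactly two automorphisms: the identity, and the reversal of all edges.

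## FURTHER RESULTS

For a finite language, call a relation on $\mathcal L$ *arithmetical* if the corresponding relation on Gödel numbers of clauses is definable in $(\mathbb N,+,\times)$.

*Theorem* 3

Let the language be finite, with at least one constant and at least two relation symbols of positive arity. A relation on $\mathcal L$ is definable without parameters iff it is arithmetical and invariant under renamings.

*Proof.* Necessity is clear, since subsumption is decidable. If there are no function symbols and all arities are at most one, then $\mathcal L$ is finite. Sufficiency then follows from theorem 2, because a finite structure defines every relation invariant under its automorphisms.

In the other cases, lemmas 3.1 and 3.2 establish the following.

> (∗) With a finite tuple $\bar a$ of basic literals as parameters, one can interpret $(\mathbb N,+,\times)$ in $\mathcal L$ and define the function taking the Gödel number of a clause to its class.

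Given (∗), every arithmetical relation is defined by some formula $\psi(\bar x,\bar a)$. We must remove the parameters.

By lemma 1.2, the basic literals with at most a given number of steps form a finite set, definable without parameters. Every element is definable from $\bar a$. So every tuple belongs to a finite parameter-free definable set, and its type is determined by a single formula. By the usual back-and-forth argument, tuples of the same type are carried to each other by automorphisms, which by theorem 2 are renamings.

Let $\chi$ determine the type of $\bar a$. An invariant relation defined by $\psi(\bar x,\bar a)$ is then also defined by $\exists\bar z\,(\chi(\bar z)\wedge\psi(\bar x,\bar z))$.

*Lemma* 3.1

Statement (∗) holds if there is a function symbol.

*Proof.* Take as parameters the basic literals with at most one step. Choose places $p_0,q_0$ with no steps and with different relation symbols. Represent a string $w$ of steps by $p_0w(c)$. Concatenation is definable by two uses of lemma 1.2(5): pass from $p_0v$ to $q_0v$, and from there to $p_0uv$.

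Over a finite alphabet of at least two letters, every arithmetical relation on strings is first-order definable from concatenation and the letters (Quine 1946).

If there is only one step, then strings are numbers and concatenation is addition. We can quantify over finite sets of strings, because a basic literal lies below a join of basic literals only if it is one of them. A positive $m$ divides $n$ iff some finite set of numbers contains $n$, and contains $j-m$ for each of its non-zero members $j$. The least common multiple of $n$ and $n+1$ now gives squaring, and squaring gives multiplication.

In either case, we have arithmetic and a definable effective numbering of the strings. Lemma 1.2 extends the numbering to all basic literals. A ground literal is determined by the basic literals below it, and a ground clause is the join of its literals. So the numbering of ground clauses is definable.

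Each of the three conditions of lemma 2.1 is now a single formula in the Gödel number of $G$. This defines the numbering of anchored clauses. The remaining clauses are obtained by (2) and by taking least upper bounds of definable finite sets. ∎

*Lemma* 3.2

Statement (∗) holds if there are no function symbols and some relation symbol $S$ has arity at least two.

*Proof.* Take all the basic literals as parameters. Every individual clause is definable from them, by the proof of theorem 2.

A *token* is a constant-free, loop-free reduced block of $S$-literals which is not 2-colourable. The tokens form a definable set. For this we use the clause $S(x,\ldots,x)$, and the clause of all $S$-literals in two variables other than loops.

A *list* is a finite join of tokens. Its *members* are the maximal join-irreducible elements below it. Since constant-free clauses do not interact, every finite antichain of tokens is the set of members of a list.

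A constant-free clause $Y$ codes a graph on the members of a list: two members are adjacent if some join-irreducible element below $Y$ lies above both. We show that every graph has a code.

Given members $A,B$, connect a first argument in $A$ to a first argument in $B$ by a chain of $S$-literals. Let its linking variables stand alternately in positions 1 and 2, and let its length be even and greater than the size of every member. The result is join-irreducible. An image of a member in it cannot use literals of both $A$ and $B$, and the chain folds into either of them. So $A$ and $B$ are the only members below it. Take $Y$ to be the join of these clauses over the required edges.

Given finitely many lists, there are lists of every size whose members are incomparable with all of theirs. We need only take clauses $H_j$ as before, with $k_j$ and the girth large enough. So two lists have the same size iff coded graphs match each of them with one such third list.

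Sums of sizes are expressed by partitioning a list. Products are expressed by a coded graph that matches the members of one part with the pairs drawn from two other parts. This interprets arithmetic. We can also number the members of a list in any order. To do so, use a graph linking it to a second list, in which its $j$th member has exactly $j$ neighbours.

It remains to quantify over the families $(M_o)$ in the definition of adequacy. We code a family by a numbered list and two clauses $Y_1,Y_2$. Let $J_o$ be the unique maximal join-irreducible element below $Y_1$ which lies above the $o$th member. Let $M_o$ be the unique pointing of $J_o$ at $d_o$ which lies below $Y_2$. Codes for which these are not well defined are discarded.

The standard markers have a code. List the first $H_j$ of each marker, and take

$$Y_1=\bigsqcup_oM_o^\circ,\qquad Y_2=\bigsqcup_oM_o .$$

Both $Y_1$ and $Y_2^\circ$ are tree-like, so lemma 2.3 gives the required uniqueness.

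The proof of lemma 2.5 is therefore unaffected if we allow only coded families. As arities are bounded, adequacy becomes a single formula in $Y$ and the Gödel number of $G$. There are only finitely many ground literals. Lemma 2.5, equation (2) and joins now define the numbering of loop-free clauses. Lemma 2.6 extends it to all anchored clauses, and hence to all clauses. This proves the lemma and theorem 3. ∎

We note three consequences for the languages of theorem 3.

First, syntactic comparisons are definable from generality alone. Examples are 'the reduced form of $C$ has fewer literals than that of $D$' and '$C$ is deeper than $D$'.

Second, whenever $\mathcal L$ is infinite, its first-order theory is recursively equivalent to true arithmetic. This follows from (∗) and the formula $\chi$.

Third, suppose that each predicate letter has both signs. Then implication is definable, with the tautologies $P(\bar x)\vee\neg P(\bar x)$ as parameters. A renaming which fixes such a tautology fixes or interchanges $P$ and $\neg P$, and permutes their arguments alike. So a renaming which fixes the tuple $\bar T$ of all these tautologies preserves implication. Now apply theorem 3 to the set of all $(\rho C,\rho D,\rho\bar T)$, where $C$ implies $D$ and $\rho$ is a renaming.

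The parameters cannot in general be omitted. Reversing the arguments of $\neg P$ alone turns $P(x,y)\vee\neg P(x,y)$ into the law of symmetry.

*Theorem* 4

Let the language have infinitely many constants and at least two predicate letters of positive arity, with both signs allowed. Then every automorphism of the implication order on clauses, taken up to logical equivalence, is induced by a renaming that commutes with negation.

*Proof.* The tautologies form the top element, and the join is again the union after standardizing apart (Nienhuys-Cheng and de Wolf 1996). Two non-tautologies have a tautology as their join iff they contain complementary ground literals. The ground literals are the minimal non-tautologies having such a partner. So an automorphism permutes them and commutes with their negation.

Suppose that $C$ implies a positive clause $D$. Then $C$ is positive, as we see by making all atoms false. Moreover $C$ subsumes $D$, as we see from the term model in which just the atoms of $D$ are false. The same holds for negative clauses.

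Hence two ground literals have the same relation symbol iff some non-empty clause implies both. So, after interchanging $P$ and $\neg P$ for suitable letters, we may assume that the automorphism permutes the positive ground literals.

It then permutes the positive clauses, since these are the clauses that imply a positive ground clause. On them, implication is subsumption. By theorem 2 the automorphism agrees there with a renaming, which we extend so as to commute with negation. Composing with its inverse, we may assume that every ground clause is fixed.

Finally, $C$ implies $D$ iff it implies the ground clause obtained by replacing the variables of $D$ with distinct new constants. So every clause is determined by its ground consequences, and is fixed. ∎

All our arguments use a constant at which clauses can be glued. We have not determined the automorphisms of the lattice for languages without one.
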